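# From Volumes to Counts: A Sharp Grünbaum Inequality for the Lattice Simplex and the Famine of Quantized Satisfactions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Algorithmic Search Framework, quantization, Grünbaum's inequality, lattice points

**Abstract:** For a fixed information resource, Knell et al. bound the proportion of satisfaction vectors on which a search algorithm reaches level $q_{\min}$ by $p/q_{\min}$, where $p$ is the performance of uniform sampling. We study how far this can be improved when $k$ units of satisfaction are distributed among $n$ hypotheses, with no cap on any one hypothesis. Our main result is a Grünbaum inequality for this lattice simplex. Every hyperplane that cuts it through its centroid leaves at least $\binom{k-k/n+n-2}{n-1}$ lattice points strictly on each side, and this count is attained whenever $n$ divides $k$. Consequently, for $k\ge n$, every algorithm with a non-uniform average query distribution loses to uniform sampling on more than a quarter of all satisfaction vectors. The constant $1/4$ is best possible. The inequality extends to thresholds below $p$, with all equality cases identified. At integer thresholds above $p$, we determine the best proportion up to a factor of $e$.

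## 1 Introduction

The Algorithmic Search Framework (ASF) treats learning as search and asks how many problems can favor one algorithm (Montañez, 2017). Knell et al. (2024) replace its binary targets with graded satisfactions. Their Famine of Favorable Satisfactions uses Markov's inequality to bound the favorable proportion by $p/q_{\min}$. They also introduce quantized satisfactions and argue, by comparing upper bounds, that finer quantization limits performance.

Markov's inequality gives no information at the baseline $q_{\min}=p$. It therefore leaves open how rarely an algorithm that departs from uniform sampling can be worse than uniform sampling. For continuous satisfactions, Grünbaum's centroid inequality shows that this happens on more than a $1/e$ fraction of problems. For quantized satisfactions, volumes become lattice point counts, and the bound $1/e$ is false.

We prove a lattice inequality that takes its place. It holds for every number of hypotheses and every quantization step, has no error term, and is attained at an explicit grid of thresholds up to $p$. Throughout, the information resource is fixed and satisfactions are constrained only by nonnegativity and their total.

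After reviewing earlier work and the framework, we state the results and give an example. Proofs are in the Appendix.

## 2 Related Work

Grünbaum (1960) proved that a hyperplane through the centroid of an $(n-1)$-dimensional convex body leaves at least a $(1-1/n)^{n-1}$ fraction of its volume on each side. Letwin and Yaskin (2024) allow the hyperplane to miss the centroid. Discrete versions have been obtained in the plane (Shyntar and Yaskin, 2021) and, approximately, for bodies of large lattice width (Basu and Oertel, 2017). These do not give an exact count for the simplex in arbitrary dimension. Bounds near the mean are also known for one-dimensional discrete laws that are log-concave (Alqasem et al., 2024) or have increasing failure rate (Ai et al., 2026). Our linear forms have arbitrary real coefficients and need not have such laws.

For binary targets, the corresponding question is the Manickam–Miklós–Singhi problem: how few $k$-subsets of $n$ numbers with sum zero can have nonnegative sum? Fan and Chen (2026) prove that the minimum proportion is $k/n$ for $n\ge4k$, and Liu (2027) extends this to $n>10k/3$. Quantized satisfactions are multisets rather than subsets, and our bound at the centroid is exact in a different range, $k=n,2n,3n,\dots$. To our knowledge it is new.

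One step of our proof comes from Ling's (2026) proof of Samuels' conjecture. That argument follows a move that preserves a lower bound on the conditional mean slack below a threshold, and then applies a tangent inequality. We follow the account of Liu (2026, Lemma 2.3), who also credits related work of Han and Nie. Those arguments delete independent variables, whereas our coordinates have a fixed sum. The new ingredients here are an induction over faces of the simplex and a gamma-function minorant that this induction preserves.

## 3 The Algorithmic Search Framework (ASF)

### 3.1 The Search Problem

A search problem consists of a finite space $\Omega$ of $n\ge2$ hypotheses, a vector $\mathbf s$ of nonnegative satisfactions indexed by $\Omega$, and an information resource $F$. The algorithm consults $F$ and is scored by $\mathbf s$.

### 3.2 The Search Algorithm

An algorithm draws queries from a sequence of distributions on $\Omega$, which it may choose adaptively. Let $\overline{\mathbf P}_F$ be the expected average of these distributions given $F$. Knell et al. (2024) show that the expected per-query satisfaction is
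$$q(\mathbf s,F)=\mathbf s^\top\overline{\mathbf P}_F .$$
As in their famine theorem, we hold $F$ fixed and vary $\mathbf s$. Every probability vector occurs as $\overline{\mathbf P}_F$, since an algorithm may simply sample from it.

## 4 Quantized ASF

### 4.1 Definitions

**Definition 4.1 (Quantized Satisfactions).** Measure satisfaction in units of the quantization step. For an integer $k\ge1$, let
$$\tau_k=\{\mathbf s\in\mathbb Z_{\ge0}^n:\mathbf s^\top\mathbf 1=k\},\qquad |\tau_k|=\binom{k+n-1}{n-1}.$$
Uniform sampling scores $p=k/n$ on every $\mathbf s\in\tau_k$.

This is the set counted in the proof of Theorem 5.2 of Knell et al. At a fixed total satisfaction, a larger $k$ means a finer quantization.

**Definition 4.2 (Commitment).** The commitment of an algorithm is $\beta=1-n\min_\omega\overline{\mathbf P}_F(\omega)$. It equals $0$ exactly when $\overline{\mathbf P}_F$ is uniform, and $1$ when some hypothesis is never queried.

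**Definition 4.3 (Leave-One-Out Algorithm).** An algorithm is leave-one-out if, for some $\omega\in\Omega$ and $0<\beta\le1$,
$$\overline{\mathbf P}_F=\frac{1-\beta}{n}\mathbf 1+\frac{\beta}{n-1}(\mathbf 1-\mathbf e_\omega).$$

For real $y$ we write $\binom yj=y(y-1)\cdots(y-j+1)/j!$ and $y_+=\max(y,0)$.

## 5 Results

### 5.1 Grünbaum's Inequality for the Lattice Simplex

**Theorem 5.1.** *Let $\mathbf a\in\mathbb R^n$ satisfy $\min_i a_i=0$ and $\sum_i a_i=n-1$. For every real $t$ with $0<t\le k(n-1)/n$,*
$$\bigl|\{\mathbf s\in\tau_k:\mathbf a^\top\mathbf s<t\}\bigr|\ \ge\ \binom{t+n-2}{n-1}.$$
*Equality holds if and only if $t$ is an integer and $\mathbf a$ is a permutation of $(1,\dots,1,0)$.*

Every nonconstant linear form on $\tau_k$ can be normalized in this way by adding a constant and multiplying by a positive number. The largest permitted $t$ is the value of the form at the centroid. When $n$ divides $k$, the smallest open half-space through the centroid is thus a corner cut off parallel to a facet.

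### 5.2 Famine of Quantized Satisfactions

**Theorem 5.2.** *Fix $F$ and an algorithm with commitment $\beta>0$. Let $(1-\beta)p<q_{\min}\le p$, and put $t=(n-1)\bigl(q_{\min}-(1-\beta)p\bigr)/\beta$. Then*
$$\frac{|\{\mathbf s\in\tau_k:q(\mathbf s,F)\ge q_{\min}\}|}{|\tau_k|}\ \le\ 1-\prod_{i=1}^{n-1}\frac{t-1+i}{k+i}.$$
*Equality holds if and only if $t$ is an integer and the algorithm is leave-one-out.*

The bound $p/q_{\min}$ is at least $1$ throughout this range. The lower restriction on $q_{\min}$ loses nothing, because the algorithm scores at least $(1-\beta)p$ on every problem. When $t$ is an integer, the most reliable way to spend a given commitment is to disfavor one hypothesis and treat all others alike.

### 5.3 Losing to Uniform Sampling

**Corollary 5.3.** *Fix $F$ and suppose $\overline{\mathbf P}_F$ is not uniform. Each of the events $q(\mathbf s,F)<p$ and $q(\mathbf s,F)>p$ occupies a proportion of $\tau_k$ that is at least*
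$$\gamma(n,k)=\prod_{i=1}^{n-1}\Bigl(1-\frac{p+1}{k+i}\Bigr).$$
*When $n$ divides $k$, leave-one-out algorithms attain this bound for the first event. Moreover:*

1. *$\gamma(n,k)>\bigl(\frac p{p+1}\bigr)^{p+1}$, and the right side is the limit as $n\to\infty$ with $p$ fixed. In particular, $\gamma(n,k)>1/4$ for $k\ge n$, and $1/4$ is best possible.*
2. *For fixed $n$, $\gamma(n,k)$ increases strictly with $k$, with limit $(1-1/n)^{n-1}$.*

The second part gives an exact instance of the quantization effect proposed by Knell et al. Along $k=n,2n,3n,\dots$, the largest proportion of problems on which a non-uniform algorithm matches or beats uniform sampling is $1-\gamma(n,k)$. This optimum strictly decreases with each refinement.

### 5.4 High Thresholds

For completeness we also treat thresholds above the baseline. The proof uses a standard comparison of convex moments, of the kind found in Bentkus (2004).

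**Proposition 5.4.** *Fix $F$, and let $q_{\min}$ be an integer with $p<q_{\min}\le k$. Put $\pi=\binom{k-q_{\min}+n-1}{n-1}/|\tau_k|$. The maximum over algorithms of the proportion of $\tau_k$ with $q(\mathbf s,F)\ge q_{\min}$ lies between $\pi$ and $e\pi$.*

Since $\pi\le\bigl(\frac{k}{k+n-1}\bigr)^{q_{\min}}$, the decay $p/q_{\min}$ improves to an exponential one.

## 6 Example

### 6.1 Setup

Take $n=k=4$, so that $p=1$ and $|\tau_k|=35$. Consider the three algorithms that sample uniformly from one, two or three fixed hypotheses.

### 6.2 Example Result

These algorithms fall below the baseline on $15$, $13$ and $10$ vectors, respectively. Theorem 5.1 shows that no non-uniform algorithm falls below it on fewer than $\binom53=10$. The proportion $10/35$ is already less than $1/e$. Table 1 gives further values.

**Table 1:** The least proportion of problems on which a non-uniform algorithm loses to uniform sampling.

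| | $p=1$ | $p=2$ | $p=3$ | $p\to\infty$ |
|---|---|---|---|---|
| $n=3$ | $3/10$ | $5/14$ | $21/55$ | $4/9$ |
| $n=4$ | $2/7$ | $56/165$ | $33/91$ | $27/64$ |
| $n\to\infty$ | $1/4$ | $8/27$ | $81/256$ | $1/e$ |

Neither the threshold restriction nor the absence of a cap can simply be dropped. At $q_{\min}=2$, the first algorithm succeeds on ten vectors and the third on none, so leave-one-out is no longer optimal. If satisfactions are capped at $2$ and $k=2n-1$, only $n$ vectors remain. An algorithm that always queries one hypothesis then falls below the baseline on just one of them.

## 7 Conclusion

We proved a Grünbaum inequality for the lattice simplex and identified its equality cases. For a fixed resource and uncapped quantized satisfactions, it gives the exact famine bound at a grid of thresholds up to the baseline. The grid includes the baseline whenever $n$ divides $k$.

We have not determined the exact optimum for non-integer $t$, or for thresholds above $p$. A sharp version that accounts for a cap on individual satisfactions also remains to be found.

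## APPENDIX

Lemmas A.1 and A.2 establish properties of a comparison function $M$. Lemma A.3 shows that $M$ bounds the expected slack below a threshold. Theorem 5.1 then follows by rescaling.

### A.1 The Comparison Function

For real $N\ge1$, $z>1$ and $m\ge0$, put $d=z-1$. When $0<m<1$ and $N>d$, define
$$u=\frac dm,\qquad G_d(y)=\frac{\Gamma(y)}{\Gamma(y-d)}\quad(y>d),\qquad B(N,z,m)=\frac{G_d(u)}{G_d(N)}.$$
Note that
$$G_d(y+1)/G_d(y)=y/(y-d).\tag{1}$$
Call $(N,z,m)$ *curved* if $0<m<1$ and $z-Nm\le1-m$. The last condition is equivalent to $N\ge u+1$. Set
$$M(N,z,m)=\begin{cases}B(N,z,m)&\text{if }(N,z,m)\text{ is curved},\\ (z-Nm)_+&\text{otherwise.}\end{cases}$$
We use the standard formulas for $\psi=\Gamma'/\Gamma$:
$$\psi(y)-\psi(v)=\sum_{i\ge0}\frac{y-v}{(y+i)(v+i)}=\int_0^\infty\frac{e^{-vw}-e^{-yw}}{1-e^{-w}}\,dw\qquad(y,v>0).\tag{2}$$

**Lemma A.1.**

*(a) If $0<m<1$ and $u\le N\le u+1$, then $B\le z-Nm$, with equality exactly at the endpoints. Also, $M\ge(z-Nm)_+$ always, and $M\ge B$ whenever $0<m<1$ and $N\ge u$.*

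*(b) For $b>0$, $M(N,z+Nb,m+b)\le M(N,z,m)$. The inequality is strict if the triple on the left is curved.*

*(c) For $\theta\ge1$, $M(\theta N,\theta z,m)\le\theta M(N,z,m)$.*

*(d) $M$ is convex in $z$.*

*Proof.* (a) For $N\ge u$ we have $B=\mathbb E[Z^{N-u}]$ with $Z\sim\mathrm{Beta}(u-d,d)$. Thus $B$ is strictly convex in $N$. It agrees with the affine function $z-Nm$ at $N=u$ and $N=u+1$, where the values are $1$ and $1-m$. It therefore lies strictly below that function between these points, and above it for $N>u+1$. Since $B>0$, all three claims follow.

(b) If the triple on the left is not curved, the left side is $(z-Nm)_+$ and (a) applies. Otherwise the whole segment joining the two triples is curved. Parametrize it by $d$. Since $Nm-d$ is constant along it, $u=d/m$ has derivative $u(N-u)/(dN)$. By (2), the derivative of $\log B$ is
$$\begin{aligned}&\frac{u(N-u)}{dN}\bigl(\psi(u)-\psi(u-d)\bigr)-\bigl(\psi(N-d)-\psi(u-d)\bigr)\\&\qquad=\sum_{i\ge0}\frac{N-u}{u-d+i}\left[\frac{u}{N(u+i)}-\frac1{N-d+i}\right].\end{aligned}$$
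Every term is negative, because $u<N$ gives $\frac u{N(u+i)}\le\frac1{N+i}$.

(c) As in (b), we may assume that the triple on the left is curved, and then so is the whole segment. It suffices to show that $(N\partial_N+z\partial_z)\log B\le1$ at curved triples. Put
$$\chi(y)=y\psi(y+1)=y\psi(y)+1=y\psi(1)+\sum_{i\ge1}\frac{y^2}{i(y+i)}.$$
The series shows that $\chi$ is convex. We have
$$\partial_N\log B=\psi(N-d)-\psi(N),\qquad \partial_z\log B=\frac{\chi(u)-\chi(u-d)}d-\psi(N-d).$$
Hence
$$(N\partial_N+z\partial_z)\log B-1=z\left[\frac{\chi(u)-\chi(u-d)}{d}-\frac{\chi(N)-\chi(N-z)}{z}\right].$$
Both quotients are chord slopes of $\chi$. Since $N\ge u$ and $N-z\ge u-d>0$, the second is at least the first.

(d) Only the case $0<m<1$, $N>1$ needs proof. There $M=B$ for $d\le(N-1)m$, and $M=z-Nm$ for larger $d$. For $0<d<N$,
$$\partial_z^2\log B=\frac{u^2\psi'(u)-(u-d)^2\psi'(u-d)}{d^2}+\psi'(N-d)>0,$$
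because $y^2\psi'(y)=\sum_{i\ge0}\bigl(\frac y{y+i}\bigr)^2$ is increasing. So $B$ is convex in $z$. It agrees with $z-Nm$ at $d=(N-1)m$ and at $d=Nm$, so its slope at the first of these points is at most $1$. The two pieces of $M$ therefore join convexly. □

**Lemma A.2.** *Let $N\ge r\ge2$ be integers and let $0\le\sigma<z-1$. Then*
$$\sum_{j=r-1}^{N-1}\binom{j-1}{r-2}M\Bigl(j,z,\frac\sigma{r-1}\Bigr)\ \ge\ \binom{N-1}{r-1}M\Bigl(N,z,\frac\sigma r\Bigr).$$

*Proof.* Write $m=\sigma/r$, $m'=\sigma/(r-1)$, $f_j=M(j,z,m')$ and $G=G_d$. Let $A_N$ be the left side, with $A_{r-1}=0$. The weights $\binom{j-1}{r-2}/\binom{N-1}{r-1}$ form a probability distribution on $j$ with mean $N(r-1)/r$. Lemma A.1(a) therefore gives
$$A_N\Big/\binom{N-1}{r-1}\ge(z-Nm)_+ .\tag{3}$$
This settles every case that is not curved.

Now assume $0<m<1$, so that $u=d/m>\max(r,d)$. For $N\ge N_0=\lceil u\rceil$, put $U_N=G(N)A_N/\binom{N-1}{r-1}$. It suffices to prove that $U_N\ge G(u)$ for all such $N$. At $N_0$, this follows from (3) and Lemma A.1(a). By (1), $U_{N+1}-U_N$ has the sign of
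$$\kappa_N=(N-r+1)A_{N+1}-(N-d)A_N .$$
If $d\ge r-1$, then $\kappa_N\ge0$ because $A_{N+1}\ge A_N\ge0$, and we are done.

Suppose $d<r-1$. Then $0<m'<1$ and $u':=d/m'>r-1$. Define $\kappa_N$ by the same formula for all $N\ge r-1$, so that $\kappa_{r-1}=0$. For $j\ge r$,
$$\begin{aligned}\kappa_j-\kappa_{j-1}&=(j-r+1)(A_{j+1}-A_j)-(j-z)(A_j-A_{j-1})\\&=\binom{j-2}{r-2}\bigl[(j-1)f_j-(j-z)f_{j-1}\bigr].\end{aligned}$$
If $j\le u'+1$, both values of $f$ are given by the affine formula, and the bracket equals $z\,(d-(j-1)m')\ge0$. If $j\ge u'+2$, both triples are curved, and the bracket vanishes by (1).

Thus $\kappa_N$ is nonnegative for $N\le u'+1$ and constant for $N>u'+1$. The sequence $U_N$ is nondecreasing up to some index and monotone afterwards, so
$$U_N\ge\min\Bigl(U_{N_0},\ \lim_{j\to\infty}U_j\Bigr).$$

It remains to bound the limit. Since $G(j)\sim j^d$, we have $\binom{j-1}{r-2}f_j\sim G(u')j^{r-2-d}/(r-2)!$. The exponent exceeds $-1$, so summation gives
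$$\lim_{j\to\infty}U_j=G(u')\frac{r-1}{r-1-d}=G(u')\frac{G(r)}{G(r-1)} .$$
By (2),
$$y(\log G)'(y)=\int_0^\infty e^{-w}\rho(w/y)\,dw,\qquad \rho(w)=\frac{(e^{dw}-1)/w}{(1-e^{-w})/w}.$$
The numerator of $\rho$ increases and its denominator decreases. Hence $y(\log G)'(y)$ decreases on $y>d$, and so does $G\bigl(\frac r{r-1}y\bigr)/G(y)$. Comparing $y=u'$ with $y=r-1$ gives $G(u)/G(u')\le G(r)/G(r-1)$. The limit is therefore at least $G(u)$. □

### A.2 Induction over Faces

For integers $N\ge r\ge1$, let $\mathcal X_N^r$ be the set of $\binom{N-1}{r-1}$ vectors of $r$ positive integers with sum $N$. Let $\mathbf X$ be uniform on this set. For $\mathbf a\in[0,\infty)^r$ with coordinate average $m$, define
$$W(\mathbf a,N,z)=\mathbb E\,(z-\mathbf a^\top\mathbf X)_+,\qquad \Delta(\mathbf a,N,z)=\sum_{\mathbf x\in\mathcal X_N^r:\ \mathbf a^\top\mathbf x<z}(z-1-\mathbf a^\top\mathbf x).$$
Then $\Delta>0$ is equivalent to $W>\Pr(\mathbf a^\top\mathbf X<z)$. In words, the conditional mean slack below $z$ exceeds $1$.

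Jensen's inequality gives
$$W(\mathbf a,N,z)\ge(z-Nm)_+ .\tag{4}$$
For $N>r$ and $\theta=N/(N-1)$, we also have
$$W(\mathbf a,N,\theta y)\ge\theta\,W(\mathbf a,N-1,y).\tag{5}$$
To see this, use the classical Pólya urn step. Take $\mathbf X$ uniform on $\mathcal X_{N-1}^r$ and increase coordinate $i$ by one with probability $X_i/(N-1)$. The probability of reaching $\mathbf x$ is proportional to $\sum_i(x_i-1)=N-r$, so the result is uniform on $\mathcal X_N^r$. Its conditional mean is $\theta\mathbf X$, and conditional Jensen gives (5).

**Lemma A.3.** *If $\Delta(\mathbf a,N,z)>0$, then $W(\mathbf a,N',z')\ge M(N',z',m)$ for every integer $N'$ with $r\le N'\le N$ and every real $z'\ge z$.*

*Proof.* We use induction on $N$, for all $r\le N$ and all $\mathbf a$ at once. Some term of $\Delta$ is positive, so $\sigma:=\sum_i a_i<z-1$.

First we reduce to $\min_i a_i=0$. Let $b=\min_i a_i$ and $\tilde{\mathbf a}=\mathbf a-b\mathbf 1$. Then $\Delta(\tilde{\mathbf a},N,z-Nb)>0$ and $z'-N'b\ge z-Nb$. The assertion for $\tilde{\mathbf a}$, followed by Lemma A.1(b), gives
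$$W(\mathbf a,N',z')=W(\tilde{\mathbf a},N',z'-N'b)\ge M(N',z'-N'b,m-b)\ge M(N',z',m).$$
We may therefore assume $a_r=0$.

If $r=1$, then $m=0$. If $N=r$, then $z'-N'm=z'-\sigma>1$. In both cases the triple is not curved, and (4) suffices.

Let $N>r\ge2$ and $\mathbf a'=(a_1,\dots,a_{r-1})$. Separating $x_r=1$ from $x_r\ge2$ gives
$$\Delta(\mathbf a,N,z)=\Delta(\mathbf a',N-1,z)+\Delta(\mathbf a,N-1,z).$$
At least one summand is positive.

*Case 1: $\Delta(\mathbf a',N-1,z)>0$.* Grouping by $j=N'-x_r$ gives
$$\binom{N'-1}{r-1}W(\mathbf a,N',z')=\sum_{j=r-1}^{N'-1}\binom{j-1}{r-2}W(\mathbf a',j,z').$$
By induction, $W(\mathbf a',j,z')\ge M(j,z',\sigma/(r-1))$ in every term. Lemma A.2 finishes this case.

*Case 2: $\Delta(\mathbf a,N-1,z)>0$.* Induction covers $N'\le N-1$, so let $N'=N$ and $\theta=N/(N-1)$. If $z'\ge\theta z$, then (5), induction and Lemma A.1(c) give
$$W(\mathbf a,N,z')\ge\theta M(N-1,z'/\theta,m)\ge M(N,z',m).$$

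Now let $z\le z'\le\theta z$. By (4), we may assume that $(N,z',m)$ is curved. Then $(N,z,m)$ is curved too. With $d=z-1$ and $u=d/m$, we get $N-1\ge u>d$, and hence
$$z'-\theta d\ \ge\ z-\theta d=\frac{N-z}{N-1}>0 .$$
For $y\le z$ and $\mathbf X$ uniform on $\mathcal X_{N-1}^r$, the case hypothesis gives the tangent inequality
$$W(\mathbf a,N-1,y)\ge W(\mathbf a,N-1,z)-(z-y)\Pr(\mathbf a^\top\mathbf X<z)\ge(y-d)\,W(\mathbf a,N-1,z).$$
Take $y=z'/\theta$ and apply (5) and induction. This gives
$$W(\mathbf a,N,z')\ge\ell(z'),\qquad\text{where }\ \ell(y)=(y-\theta d)\,M(N-1,z,m).$$
By Lemma A.1(a) and (1),
$$\ell(z)\ge\frac{N-z}{N-1}B(N-1,z,m)=B(N,z,m)=M(N,z,m).$$
By Lemma A.1(c),
$$\ell(\theta z)=\theta M(N-1,z,m)\ge M(N,\theta z,m).$$
Since $\ell$ is affine and $M(N,\cdot,m)$ is convex, $\ell(z')\ge M(N,z',m)$. □

### A.3 Proofs of the Results

**Theorem 5.1.** If $\min_i a_i=0$, $\sum_i a_i=n-1$ and $0<t\le k(n-1)/n$, then at least $\binom{t+n-2}{n-1}$ vectors $\mathbf s\in\tau_k$ satisfy $\mathbf a^\top\mathbf s<t$. Equality holds exactly when $t$ is an integer and $\mathbf a$ is a permutation of $(1,\dots,1,0)$.

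*Proof.* Assume $a_n=0$. Put $N=k+n$, $v=t+n-1$ and $m_0=(n-1)/v$. Then
$$n-1<v\le N(n-1)/n<N-1,\qquad 0<m_0<1.\tag{6}$$
The map $\mathbf s\mapsto\mathbf s+\mathbf 1$ identifies the set to be counted with
$$\mathcal S=\{\mathbf x\in\mathcal X_N^n:\mathbf a^\top\mathbf x<v\}.$$
We must show that $|\mathcal S|\ge\binom{v-1}{n-1}$.

The set $\mathcal S$ contains $(1,\dots,1,k+1)$. Let $R\in(0,v)$ be the average of $v-\mathbf a^\top\mathbf x$ over $\mathcal S$, and put $z=v/R>1$.

*Case 1: $z<n$.* The vector $\mathbf a/R$ has coordinate average $m=zm_0/n<1$, and (6) gives $z-Nm\le0$. So $(N,z,m)$ lies in the interior of the curved region. By the definition of $R$, we have $\Delta(\lambda\mathbf a/R,N,\lambda z)=(\lambda-1)|\mathcal S|>0$ for $\lambda>1$. Apply Lemma A.3 and let $\lambda\downarrow1$ to obtain
$$|\mathcal S|\Big/\binom{N-1}{n-1}=W(\mathbf a/R,N,z)\ge M(N,z,m).$$
Let $b=(n-z)/N$. By (6), $m_0-m=(n-z)m_0/n\ge b$. Thus $m+b\le m_0<1$, and $(N,n,m+b)$ is curved. The function $G_{n-1}(y)=(n-1)!\binom{y-1}{n-1}$ increases for $y>n-1$. Lemma A.1(b) now gives
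$$M(N,z,m)>B(N,n,m+b)\ge B(N,n,m_0)=\binom{v-1}{n-1}\Big/\binom{N-1}{n-1}.$$
The required inequality is strict in this case.

*Case 2: $z\ge n$.* Here $R\le v/n$. Let $j=\lfloor v\rfloor+1$, so that $n\le j\le N$. Adding $N-j$ to the last coordinate embeds $\mathcal X_j^n$ in $\mathcal X_N^n$ and preserves $\mathbf a^\top\mathbf x$. Therefore
$$\frac vn|\mathcal S|\ge\sum_{\mathbf x\in\mathcal X_N^n}(v-\mathbf a^\top\mathbf x)_+\ge\sum_{\mathbf x\in\mathcal X_j^n}(v-\mathbf a^\top\mathbf x)=\frac vn\binom{j-1}{n-1}(n-jm_0).\tag{7}$$
Since $v<j\le v+1$, Lemma A.1(a) gives
$$n-jm_0\ge B(j,n,m_0)=\binom{v-1}{n-1}\Big/\binom{j-1}{n-1}.\tag{8}$$
Together, (7) and (8) prove the inequality.

*Equality.* Equality can occur only in Case 2. Equality in (8) forces $j=v+1$, so $t=j-n$ is an integer. Equality in (7) forces $\mathbf a^\top\mathbf x\le v$ on all of $\mathcal X_j^n$. Taking $\mathbf x=\mathbf 1+t\mathbf e_i$ gives $a_i\le1$ for each $i$. Since $a_n=0$ and $\sum_i a_i=n-1$, we conclude that $\mathbf a=(1,\dots,1,0)$.

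Conversely, for this $\mathbf a$ and integer $t$, we are counting the nonnegative integer solutions of $s_1+\dots+s_{n-1}\le t-1$. There are $\binom{t+n-2}{n-1}$ of them. □

**Theorem 5.2.** *Proof.* Write $\overline{\mathbf P}_F=\frac{1-\beta}n\mathbf 1+\frac\beta{n-1}\mathbf a$. Then $\min_i a_i=0$ and $\sum_i a_i=n-1$. The event $q(\mathbf s,F)<q_{\min}$ is the event $\mathbf a^\top\mathbf s<t$, and $0<t\le(n-1)p$. Apply Theorem 5.1, divide by $|\tau_k|$ and take complements. □

**Corollary 5.3.** *Proof.* For the first event, take $q_{\min}=p$ in Theorem 5.2. Then $t=k-p$, which is an integer exactly when $n$ divides $k$. For the second event, apply Theorem 5.1 with the same $t$ and with $\mathbf a$ proportional to $(\max_\omega\overline{\mathbf P}_F(\omega))\mathbf 1-\overline{\mathbf P}_F$.

The beta moment formula gives $\gamma(n,k)=\mathbb E[Z^{p+1}]$ for $Z\sim\mathrm{Beta}((n-1)p,\,n-1)$. The mean of $Z$ is $p/(p+1)$, and its variance tends to $0$ as $n\to\infty$. Strict Jensen and bounded convergence give the inequality and the limit in part 1. The function $(p/(p+1))^{p+1}$ is increasing and equals $1/4$ at $p=1$. Leave-one-out algorithms with $k=n\to\infty$ approach this value.

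For part 2, the $i$th factor of $\gamma(n,k)$ is $1-\frac{k+n}{n(k+i)}$. Since $i<n$, it increases strictly with $k$ to $1-1/n$. □

**Proposition 5.4.** *Proof.* An algorithm that always queries one hypothesis attains $\pi$.

For the upper bound, let $\mathbf S$ be uniform on $\tau_k$. Put $w=k-q_{\min}+1$, $y=n/w$ and $h=\lceil1/y\rceil$. Markov's inequality, convexity and the symmetry of the coordinates give
$$\Pr(\mathbf S^\top\overline{\mathbf P}_F\ge q_{\min})\le\frac{\mathbb E(S_1-q_{\min}+h)_+}{h}=\frac1h\sum_{i=q_{\min}-h+1}^{k}\Pr(S_1\ge i).$$
For every integer $i\le k$, at most $\binom{k-i+n-1}{n-1}$ vectors have $s_1\ge i$. The right side is therefore at most
$$\frac{\binom{w+h+n-2}{n}}{h\,|\tau_k|}=\pi\,\frac{w+n-1}{nh}\prod_{i=1}^{h-1}\Bigl(1+\frac n{w-1+i}\Bigr)\le\pi\,\frac{(1+y)^h}{hy}.$$
The function $x\mapsto(1+x)^h/x$ decreases wherever $(h-1)x<1$, which includes the interval $[1/h,y]$. The last expression is thus at most $\pi(1+1/h)^h<e\pi$. □
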